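# A closed-form solution of the parity problem with ⌊N/2⌋ + 1 sigmoidal hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feedforward network with one hidden layer of $\lfloor N/2\rfloor+1$ logistic units, and no direct connections from input to output, can solve the $N$-bit parity problem. Earlier proofs obtain such a network as a sufficiently close approximation to a network of another type, or from a linear system that must be shown to be nonsingular. We write down all the weights and check them with one algebraic identity and two inequalities. The proof uses no limits, derivatives or linear algebra, and it treats even and odd $N$ together.

Keywords: Parity problem, single hidden layer, logistic function, explicit weights.

## 1. Introduction

In the $N$-bit parity problem, a network receives a pattern $x\in\{0,1\}^N$ and must report whether the sum $s=x_1+\dots+x_N$ is odd (target 1) or even (target 0). The number of hidden units needed depends on what the network may contain. Stork and Allen [8] used two hidden units with a specially designed transfer function. Minor [3] used $\lfloor N/2\rfloor$ sigmoidal hidden units together with direct connections from the inputs to the output. We consider the standard architecture, in which

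- the inputs feed only a single hidden layer, which feeds the output unit, and
- every hidden unit and the output unit has a bias and applies $\sigma(t)=1/(1+e^{-t})$.

For this architecture $\lfloor N/2\rfloor+1$ hidden units suffice. We know of two earlier proofs.

Setiono [5] gives the hidden units proportional weight vectors and uses the symmetry of $\sigma$ to halve the number of conditions on the output weights. The resulting linear system is analysed through the Bernoulli expansion of $\tanh$ and a Vandermonde matrix.

The shorter proof comes from the work of Sontag [6]. Specialized to parity, it begins with a threshold network that has direct connections:

$$
s \bmod 2=s-2\sum_{j=1}^{\lfloor N/2\rfloor}\mathbf 1[s\ge 2j].
$$

Two approximations then convert this into a standard network. Each threshold is replaced by a steep sigmoid, using the limits of $\sigma$ at $\pm\infty$. The linear term is replaced by a magnified, nearly flat sigmoid, using a nonzero derivative of $\sigma$. Since there are finitely many patterns, sufficiently extreme slopes work. To name actual weights one must also estimate both errors.

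The proof below needs neither the intermediate network nor the two approximations. It rests on one observation: *a sigmoid divided by an exponential of half its slope is a bump*,

$$
\frac{\sigma(2t)}{e^{t}}=\frac1{e^{t}+e^{-t}}.
$$

The network does not have to perform this division, because a common positive factor does not affect the sign of a weighted sum. Thus one hidden unit can detect one value of $s$.

Using a detector for each relevant value of $s$ is a standard idea; see Li, Reichman, Williams and Wu [2]. Nachum and Yehudayoff [4] build each detector from two sigmoids. The sum that we use also has a counterpart in approximation theory. In a logarithmic variable it has the form of Stenger's trapezoidal approximation to the square root [7, 10], and Huybrechs and Trefethen [1] explain the correspondence between such rational functions and sums of sigmoids. In those terms, we take the step so large that the individual bumps stand apart. No result from these papers is needed below.

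## 2. Main results

We use the following notation.

- $H=\lfloor N/2\rfloor+1$ is the number of hidden units, where $N\ge1$.
- $s=x_1+\dots+x_N$ counts the ones in a pattern. Its even values are $0,2,\dots,2(H-1)$.
- $q=10H$ and $a=\ln q$, so that $\sigma(at)=1/(1+q^{-t})$.

For $\beta>0$, the output of our network is $\sigma(\beta F(s))$, where

$$
F(s)=q^{N}\sigma\big(a(s-N)\big)-2-4\sum_{j=1}^{H-1}q^{2j}\,\sigma\big(2a(s-2j)\big). \tag{1}
$$

Each of the $H$ sigmoids in (1) is applied to an affine function of $x$, so it is one hidden unit. The constant term supplies the output bias $-2\beta$.

**Lemma 1** *For every $s$,*

$$
\frac{F(s)}{q^{s}}=\frac{1}{1+q^{s-N}}-\frac{2}{q^{s}}-\sum_{j=1}^{H-1}\frac{4}{q^{s-2j}+q^{2j-s}}. \tag{2}
$$

**Proof** Substitute $\sigma(at)=1/(1+q^{-t})$ in (1) and divide each term by $q^s$. $\square$

The 3-bit problem shows how (2) is used. Here $H=2$ and $q=20$, and to three decimals the terms are as follows.

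| $s$ | first term | $2/q^s$ | term $j=1$ | $F(s)/q^s$ |
|---|---|---|---|---|
| 0 | 1.000 | **2** | 0.010 | −1.010 |
| 1 | 0.998 | 0.100 | 0.200 | 0.698 |
| 2 | 0.952 | 0.005 | **2** | −1.053 |
| 3 | 0.500 | 0.000 | 0.200 | 0.300 |

At an even value of $s$, one subtracted term outweighs the first term. At an odd value, all the subtracted terms are small. The same happens for every $N$.

**Theorem 1** *The $N$-bit parity problem is solved by a network of the standard architecture with $N/2+1$ hidden units for even $N$ and $(N+1)/2$ hidden units for odd $N$. Any prescribed accuracy can be attained: for every $\beta>0$, the output $\sigma(\beta F(s))$ differs from the target by less than $1/(1+e^{\beta})$ on all $2^N$ patterns.*

**Proof** Since $s\le N$, the first term on the right of (2) lies in $[\tfrac12,1)$. From it, $H$ positive terms are subtracted.

If $s$ is even, one of these terms equals $2$, namely $2/q^s$ when $s=0$ and the term $j=s/2$ otherwise. Hence

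$$
F(s)<q^s(1-2)\le-1.
$$

If $s$ is odd, then $s\ge1$ and $|s-2j|\ge1$ for all $j$, so each subtracted term is less than $4/q$. Hence

$$
F(s)>q^s\Big(\frac12-\frac{4H}{q}\Big)=\frac{q^s}{10}\ge1.
$$

The output is therefore below $\sigma(-\beta)=1/(1+e^\beta)$ for even $s$, and above $\sigma(\beta)=1-1/(1+e^\beta)$ for odd $s$. $\square$

**Remark** The choice $q=10H$ gives the shortest proof, but any $q\ge20$ works for all $N$. Only the odd case needs checking. The distances $|s-2j|$, $0\le j\le H-1$, take each odd value at most twice. The subtracted terms therefore total less than

$$
8(q^{-1}+q^{-3}+\cdots)=\frac{8q}{q^2-1}<\frac{9}{20},
$$

and $F(s)>q^s/20\ge1$. Taking $q=e^3$ shows that, for every $N$, the sum $s$ is odd exactly when

$$
e^{3N}\sigma(3s-3N)>2+4\sum_{j=1}^{\lfloor N/2\rfloor}e^{6j}\,\sigma(6s-12j).
$$

In this network every weight from an input to a hidden unit is 3 or 6, and every hidden bias is an integer.

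## 3. Conclusion

Formula (1) solves the $N$-bit parity problem to any accuracy with $\lfloor N/2\rfloor+1$ hidden units. After division by $q^s$, one hidden unit supplies a reference level, the output bias detects $s=0$, and each remaining unit detects one positive even value of $s$. The output weights are large, at least exponential in $N$, and the argument uses the particular form of the logistic function. Sontag's method remains the one to use for more general transfer functions.

## Appendix

The networks in [5] have a property beyond the statement of the main theorem there: the error is *equal* to $1/(1+e^\beta)$ on every pattern. Theorem 1 does not depend on this appendix, but for completeness we show that this property also has a short proof. The reduction by symmetry is Setiono's. We replace his series computation by a direct proof of a special case of the linear independence of sigmoids, a fact found in Sussmann [9]. We show that suitable slopes exist, and make no claim about slopes prescribed in advance.

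Put $y=2s-(2H-1)$. Since $N\le 2H-1$, it is enough to treat $s=0,\dots,2H-1$, that is, $y=\pm1,\pm3,\dots,\pm(2H-1)$. Let $T(y)=\beta$ for odd $s$ and $T(y)=-\beta$ for even $s$. Changing $y$ to $-y$ changes $s$ to $2H-1-s$, so $T$ is an odd function. So is $\varphi=\sigma-\frac12$. It therefore suffices to find $\alpha_j$ and $v_j$ with

$$
\sum_{j=1}^{H}v_j\,\varphi(\alpha_jy)=T(y),\qquad y=1,3,\dots,2H-1. \tag{3}
$$

The left side is the input to the output unit of a network with $H$ hidden units and output bias $-\frac12\sum_j v_j$.

We claim that the vectors $u(\alpha)=\big(\varphi(\alpha y)\big)_{y=1,3,\dots,2H-1}$, $\alpha>0$, span $\mathbb R^H$. Otherwise some $c\neq0$ satisfies

$$
0=\sum_y c_y\,\varphi(\alpha y)=\frac12\sum_y c_y-\sum_y\frac{c_y}{1+e^{\alpha y}}\qquad\text{for all }\alpha>0.
$$

Letting $\alpha\to\infty$ gives $\sum_y c_y=0$, so the last sum vanishes for every $\alpha>0$. Let $k$ be the least index with $c_k\ne0$. Multiplying that sum by $e^{\alpha k}$ and letting $\alpha\to\infty$ gives $c_k=0$, a contradiction. Hence some $u(\alpha_1),\dots,u(\alpha_H)$ form a basis, and (3) has a solution.
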